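\documentclass[10pt]{article}

\usepackage{amsmath,amsfonts,amsthm}
\usepackage[margin=1.25in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{exmp}[prop]{Example}

\title{The exact convergence rate for ordinal embedding on the line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ellenberg and Jain showed that triplet comparisons determine an $\alpha$-dense subset of $[0,1]$, up to similarity, with worst-case error between $\alpha^{1+\eps}$ and $\alpha^{1-\eps}$. We give short proofs of both bounds, with the $\eps$ removed. The upper bound comes from one reflection about the point of largest error. The lower bound comes from points with alternately long and short gaps, and needs no number theory. A few more lines show that the worst-case error is exactly $\alpha$.
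\end{abstract}

\section{Introduction}
\label{s:intro}

In {\em ordinal embedding}, or {\em non-metric multidimensional scaling}, one tries to locate unknown points $x_1,\ldots,x_n$ using only comparisons between their distances. The comparisons we consider are {\em triplet comparisons}, each of which records whether $x_i$ is nearer to $x_j$ than to $x_k$. Our question is how accurately the full list of these comparisons locates points on a line.

We use the definitions of Ellenberg and Jain \cite{EJ}. Two tuples $x,y \in \R^n$ are {\em weakly isotonic} if
\begin{equation}
|x_i-x_j| < |x_i-x_k| \iff |y_i-y_j| < |y_i-y_k| \qquad \text{for all } i,j,k.
\label{eq:def}
\end{equation}
Negating both sides gives the same equivalence with $\leq$ in place of $<$. A {\em similarity} of $\R$ is a map $Az = az+b$ with $a \neq 0$. Applying one to $y$ changes no comparison, so the error to be studied is
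\[
d_\infty(x,Ay) = \max_i |x_i - Ay_i|
\]
for a well-chosen $A$. For $x \in [0,1]^n$, the {\em Hausdorff distance} $\delta_H(x,[0,1])$ is the greatest distance from a point of $[0,1]$ to the nearest $x_i$. If it is at most $\alpha$, then the gaps between neighboring points of $x$ are at most $2\alpha$.

Our first result bounds the error linearly in $\alpha$.

\begin{prop}
Let $x \in [0,1]^n$ satisfy $\delta_H(x,[0,1]) \leq \alpha$, and let $y \in \R^n$ be weakly isotonic to $x$. Then $d_\infty(x,Ay) < 2\alpha$ for some similarity $A$.
\label{pr:upper}
\end{prop}

This contains the bound $O_\eps(\alpha^{1-\eps})$ of \cite[Proposition 1]{EJ}, as well as its explicit form $2\alpha(\log_2(1/\alpha)+3/2)$ in \cite[Proposition 5]{EJ}, which is the best earlier bound we know of for triplets. The proof there develops an argument of Kleindessner and von Luxburg \cite{KvL}. It builds a tree of approximate dyadic points in $x$, controls their drift by a recurrence, and compares each $x_i$ with a point of the tree at a suitable depth. The depth is the source of the logarithm. Repeated bisection also costs a logarithm in Le Gouic's work on geodesic spaces \cite{LG}.

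We replace this construction by a single step. If the two endpoints are placed correctly, then reflecting an endpoint about $x_i$ doubles the error at $x_i$, and rounding the reflected point to a point of $x$ loses less than $2\alpha$. So the largest error $E$ satisfies $E > 2E - 2\alpha$.

Doubling at a maximum is a classical device in approximation theory. It is the usual way to show that a bounded function on an interval with small second differences is nearly affine, which is the second-order case of Whitney's theorem \cite{W}. Approximate preservation of midpoints was also used for ordinal embedding by Arias-Castro \cite{AC}, through a theorem of Vestfrid. The observation here is that the doubling argument applies directly to a finite set and its triplet comparisons.

Three points are enough to see that the error can be comparable to a gap.

\begin{exmp}
The tuples $(0,\,0.51,\,1)$ and $(0,\,0.99,\,1)$ are weakly isotonic. The comparisons reveal which of the two gaps is longer, but not by how much.
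\label{ex:three}
\end{exmp}

Repeating this pattern along the interval gives a lower bound at every scale.

\begin{prop}
Let $0<\alpha \leq 1/4$ and $0<c<1$. For some $n$ there are $x,y \in [0,1]^n$ such that
\begin{itemize}
\item $\delta_H(x,[0,1]) \leq \alpha$;
\item $y$ is weakly isotonic to $x$;
\item $d_\infty(x,Ay) > c\alpha$ for every similarity $A$.
\end{itemize}
\label{pr:lower}
\end{prop}

This contains the bound $\Omega_\eps(\alpha^{1+\eps})$ of \cite[Proposition 3]{EJ}, which was derived from Graham's construction \cite{G} of sets of integers with small gaps and no three-term arithmetic progression. Avoiding progressions keeps every comparison away from a tie. That is more than the statement requires, since ties do no harm when $x$ and $y$ have the same ones.

Propositions~\ref{pr:upper} and~\ref{pr:lower} together give both halves of the main theorem of \cite{EJ}, and their proofs use no outside results. With Helly's theorem we can also close the factor of $2$ between them.

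\begin{prop}
Under the hypotheses of Proposition~\ref{pr:upper}, some similarity $A$ satisfies $d_\infty(x,Ay) < \alpha$.
\label{pr:sharp}
\end{prop}

Thus, for each $0<\alpha \leq 1/4$, the supremum of $\inf_A d_\infty(x,Ay)$ over all such pairs $x,y$ is exactly $\alpha$.

Our arguments use the ordering of the line, and we make no claim in higher dimensions. For suitable domains in $\R^d$, Arias-Castro proves an $O(\alpha)$ bound when any two distances may be compared, and reports $O(\alpha^{1/2})$ for triplets \cite[Theorem 3 and Remark 1]{AC}.

The upper bounds are proved in Section~\ref{s:upper} and the lower bound in Section~\ref{s:lower}.

\section{Upper bounds: proofs of Propositions~\ref{pr:upper} and~\ref{pr:sharp}}
\label{s:upper}

For Proposition~\ref{pr:upper} it is enough to match up the two extreme points. The precise statement is as follows.

\begin{prop}
Let $x_1 < \cdots < x_n$, where $n \geq 2$ and every gap $x_{i+1}-x_i$ is at most $2\alpha$. Let $y$ be weakly isotonic to $x$, with $y_1=x_1$ and $y_n=x_n$. Then $|x_i-y_i| < 2\alpha$ for all $i$.
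\label{pr:pinned}
\end{prop}

To deduce Proposition~\ref{pr:upper}, note that the case $j=i$ of \eqref{eq:def} says that $x_i \neq x_k$ exactly when $y_i \neq y_k$. So we may discard repetitions and relabel to get $x_1<\cdots<x_n$. If $n=1$, take $A$ to be a translation. Otherwise let $A$ be the similarity sending $y_1$ to $x_1$ and $y_n$ to $x_n$, and apply Proposition~\ref{pr:pinned} to $x$ and $Ay$.

\begin{proof}[Proof of Proposition~\ref{pr:pinned}]
As in \cite{EJ}, we first check that $y$ is increasing. Comparing distances from the last point gives $|y_n-y_i| \leq y_n-y_1$, so $y_i \geq y_1$ for all $i$. Comparing distances from the first point then gives $y_1<\cdots<y_n$. It follows that, for all $i,j,k$,
\begin{equation}
x_j + x_k \leq 2x_i \iff y_j+y_k \leq 2y_i.
\label{eq:mid}
\end{equation}
Indeed, for $j<k$ each side says that the $i$th point is at least as near to the $k$th as to the $j$th, and for $j=k$ each side says that $j \leq i$.

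Now choose $i$ for which $E = |x_i-y_i|$ is largest. Negating both tuples and reversing their indices if necessary, we may assume $E = x_i-y_i$. Let $x_k$ be an endpoint, $x_1$ or $x_n$, nearest to $x_i$. Its reflection $2x_i-x_k$ then lies in $[x_1,x_n]$, so by the bound on the gaps there is a $j$ with
\[
2x_i-x_k-2\alpha < x_j \leq 2x_i-x_k.
\]
By \eqref{eq:mid} we have $y_j \leq 2y_i-y_k$. Since $y_k=x_k$,
\[
E \geq x_j-y_j > (2x_i-x_k-2\alpha)-(2y_i-y_k) = 2E-2\alpha.
\]
Hence $E<2\alpha$.
\end{proof}

For the best constant we use Helly's theorem \cite{H} in the plane: if every three members of a finite family of at least three convex subsets of $\R^2$ have a common point, then so does the whole family. This is a standard way to reduce a problem of uniform approximation to a few points; see \cite{RS}.

\begin{proof}[Proof of Proposition~\ref{pr:sharp}]
Assume as before that $x_1<\cdots<x_n$. One or two points can be matched exactly, so let $n \geq 3$. Consider the open convex sets
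\[
K_i = \{(a,b) \in \R^2 : |x_i-ay_i-b|<\alpha\}.
\]
Given $i<j<k$, let $B$ be the similarity sending $y_i$ to $x_i$ and $y_k$ to $x_k$. Proposition~\ref{pr:pinned}, applied to $(x_i,\ldots,x_k)$ and $(By_i,\ldots,By_k)$, shows that $e = x_j-By_j$ satisfies $|e|<2\alpha$. The map $B+e/2$ has errors $-e/2$, $e/2$, $-e/2$ at the indices $i,j,k$, so $K_i \cap K_j \cap K_k$ is nonempty. By Helly's theorem, the intersection of all the $K_i$ is nonempty. Being open, it contains a point with $a \neq 0$, and we take $Az=az+b$.
\end{proof}

\section{Lower bounds: proof of Proposition~\ref{pr:lower}}
\label{s:lower}

Call an increasing tuple {\em alternating} if its gaps, from left to right, are $L,S,L,S,\ldots$ for some $L>S>0$. The tuples in Example~\ref{ex:three} are of this kind.

\begin{proof}[Proof of Proposition~\ref{pr:lower}]
Every distance between points of an alternating tuple appears in the list
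\[
0 < S < L < L+S < L+2S < 2L+S < 2L+2S < \cdots
\]
of numbers $pL+qS$, where $p,q \geq 0$ are integers differing by at most $1$. The order of this list is the same for all $L>S>0$, and the numbers $p,q$ of long and short gaps between two points depend only on their indices. So any two alternating $n$-tuples are weakly isotonic.

Put $\eta = (1-c)/3$. Let $x$ be alternating with $L=2\alpha$ and $S=2\alpha(1-\eta)$, with as many points as fit in $[0,1]$, and centered in that interval. It has $n \geq 3$ points, because $L+S<4\alpha \leq 1$. The unused length is less than $2\alpha$, hence less than $\alpha$ at each end, so $\delta_H(x,[0,1]) \leq \alpha$. Let $y \in [0,1]^n$ be the alternating tuple that starts at $0$ and has gaps $(1-\eta)/n$ and $\eta/n$.

Then $y_2 = \eta y_1+(1-\eta)y_3$, and every similarity $A$ preserves this relation. The errors $e_i = x_i-Ay_i$ therefore satisfy
\begin{equation}
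\eta e_1 - e_2 + (1-\eta)e_3 = \eta x_1 - x_2 + (1-\eta)x_3 = (1-\eta)S-\eta L > 2\alpha(1-3\eta) = 2c\alpha.
\label{eq:three}
\end{equation}
The left side is at most $2d_\infty(x,Ay)$, so $d_\infty(x,Ay)>c\alpha$.
\end{proof}

The proof shows that $x$ and $y$ agree on the comparison of any two distances, whether or not these share an endpoint. So on the line, allowing such quadruple comparisons does not improve the worst-case error at all.

The same example bounds the average error. Inequality \eqref{eq:three} holds for each of the $\lfloor (n-1)/2 \rfloor \geq n/4$ triples of indices $(2m-1,2m,2m+1)$. In the sum of these inequalities every $e_i$ has a coefficient of absolute value at most $1$. Thus $n^{-1}\sum_i |x_i-Ay_i| > c\alpha/2$ for every similarity $A$.

Finally, the sets of \cite{EJ} have one further property, beyond the stated lower bound, which ours lack. Their points can all be moved {\em independently}, by amounts of order $\alpha^{1+\eps}$, without changing a comparison, whereas ours move in concert. Independent motion does require avoiding three-term progressions, but it is not needed to determine the convergence rate.

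\end{document}
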